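\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Approximate Representer Theorems via Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A regulariser is called admissible if it yields a representer theorem, exact or approximate, for all data. Schlegel characterised admissible regularisers on uniformly non-rotund Banach spaces by the condition that their minima over the faces of the norm balls form an essentially radial, nondecreasing function. We give a short, self-contained proof that this condition is necessary, by computing the support function of a sublevel set. No chains of tangents and no mollification are needed, and the proof also covers $l^1$, $L^1$, $l^\infty$ and strictly convex spaces. Read literally, the converse is false, as we show by an example on $c_0$. We prove it in the form that is true: a regulariser satisfying the condition becomes admissible after an explicit truncation which changes none of its face minima.

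\section{Introduction}
Many learning methods select a function by minimising a penalty among all functions which fit the data. Given a real Banach space $\B$, functionals $L_1,\dots,L_m\in\B^*$, outputs $y_1,\dots,y_m\in\R$ and a \emph{regulariser} $\Omega\colon\B\to\R$, this is the regularised interpolation problem
\begin{equation}\label{eq:problem}
\inf\{\Omega(f): f\in A\},\qquad A=\{f\in\B: L_i(f)=y_i,\ i=1,\dots,m\}.
\end{equation}
A representer theorem links a solution to a linear combination of the $L_i$. The link is the duality mapping
\[
J(f)=\{L\in\B^*: L(f)=\norm f^2,\ \norm L=\norm f\},
\]
and one would like to know for which $\Omega$ it is always available.

In Hilbert spaces the answer is, essentially, the nondecreasing functions of the norm. Argyriou, Micchelli and Pontil \cite{AMP} proved this for differentiable regularisers, and Dinuzzo and Sch\"olkopf \cite{DS} for lower semicontinuous ones. Yu, Cheng, Schuurmans and Szepesv\'ari \cite{Yu} dispensed with regularity. Schlegel treated uniformly convex, uniformly smooth spaces \cite{S1}, then reflexive spaces \cite{S2}, and finally introduced approximate representer theorems to handle non-reflexive spaces \cite{S3}. The main theorem of the last paper, Theorem~2.7, describes admissibility on uniformly non-rotund spaces through the minima of $\Omega$ over faces of balls.

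The only proof of that theorem known to us is the original one. It carries an inequality along chains of tangents, first outwards along a ray and then around the ball, and has to locate a face minimum at every step. It then mollifies $\Omega$ radially, referring to \cite{S1,S2} for details. The converse uses Ekeland's principle, a sandwich theorem and an explicit extension of a functional.

We work with a single sublevel set of $\Omega$ instead. One differentiation shows that its bounded truncations have the support functions of balls. An extreme point in the plane then shows that it meets each required face. The radial function is given by a formula, so there is nothing to mollify. Two ideas are taken from \cite{S3}: exposing the intersection of two faces by convex combinations of functionals, and producing approximate solutions by Ekeland's principle. Comparing two convex functions by their derivatives almost everywhere is a known device in the study of orthogonality in normed spaces, cf.\ Koldobsky \cite{Kol}. We use no result of \cite{S1,S2,S3}. The classical facts we need are stated in Appendix~\ref{app:tools}.

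One correction to the statement is unavoidable. We prove the ``only if'' and ``moreover'' assertions of \cite[Theorem~2.7]{S3} in full. The ``if'' assertion holds when regularisers with the same face minima are identified, and we prove it in that sense. For the individual regulariser it is false (Section~\ref{sec:opt}).

\section{Approximate representer theorems}
Throughout, $\dim\B\ge2$ and $Z=\bigcap_i\ker L_i$. The subspace $Z$ is \emph{proximinal} if each of its translates has a point of least norm. The following definition is that of \cite{S3}.

\begin{definition}[Admissible regulariser]\label{def:adm}
$\Omega$ is \emph{admissible} if the following holds for all data with $A\ne\emptyset$.
\begin{enumerate}
\item[(i)] If $Z$ is proximinal, some minimiser $f$ of \eqref{eq:problem} has $J(f)\cap\vspan\{L_i\}\neq\emptyset$.
\item[(ii)] Otherwise, for each $\varepsilon>0$ some $f\in A$ has $\Omega(f)\le\inf_A\Omega+\varepsilon$ and $\dist(J(f),\vspan\{L_i\})<\varepsilon$.
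\end{enumerate}
\end{definition}

For the converse only, we will use the standing assumption of \cite{S3}:
\begin{equation}\tag{E}\label{eq:E}
\text{\eqref{eq:problem} has a minimiser whenever $A\neq\emptyset$ and $Z$ is proximinal.}
\end{equation}
For $\norm L=1$ put $F_L=\{f: L(f)=\norm f=1\}$. A \emph{face of radius} $r\ge0$ is a set $rF_L$ with $F_L\ne\emptyset$, so faces are always exposed. An \emph{exposed point} is a point which forms a face by itself. By Hahn--Banach every $f$ lies in a face of radius $\norm f$.

\subsection{Sublevel sets of admissible regularisers}
In this subsection $\B$ is arbitrary and $\Omega$ is admissible. The data $L_1=0$, $y_1=0$ show that $\Omega$ is minimised at $0$. Beyond this we need only the following consequence of admissibility.

\begin{lemma}\label{lem:project}
Let $\norm L=1$.
\begin{enumerate}
\item[(a)] For $f\in\B$ and $\varepsilon>0$ there is $f'$ with
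\[
L(f')=L(f),\qquad \Omega(f')\le\Omega(f)+\varepsilon,\qquad \norm{f'}\le|L(f)|+2\varepsilon.
\]
\item[(b)] If $F_L\ne\emptyset$ and $r\ge0$, then $\Omega$ attains its minimum over $\{L=r\}$ at a point of $rF_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=L(f)$. Either case of Definition~\ref{def:adm} gives $f'$ with the first two properties, together with $\hat L\in J(f')$ and $c\in\R$ such that $\norm{\hat L-cL}<\varepsilon$. With $x=\norm{f'}$ we have $|c|\le x+\varepsilon$, so
\[
(x+\varepsilon)(x-\varepsilon)\le x^2=\hat L(f')\le|c||y|+\varepsilon x\le(x+\varepsilon)(|y|+\varepsilon).
\]
This proves (a). If $u\in F_L$, then $yu$ has least norm in $\{L=y\}$ for every $y$, so $\ker L$ is proximinal. A single exact minimiser $f'$ then serves for all $\varepsilon$, which proves (b).
\end{proof}

Now fix a sublevel set $S=\{f:\Omega(f)<\gamma\}$ and a point $g\in S$, and write $S_\rho=\{f\in S:\norm f<\rho\}$. The next lemma is the source of radial symmetry.

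\begin{lemma}\label{lem:ball}
If $0<\rho\le\norm g$, then $\sup_{f\in S_\rho}L(f)=\rho\norm L$ for all $L\in\B^*$.
\end{lemma}

\begin{proof}
Let $0\le s<\rho$. The unit sphere of $\B^*$ is connected, so it contains some $L$ with $L(g)=s$. Lemma~\ref{lem:project}(a) gives $f'\in S_\rho$ with $L(f')=s$. Thus $S_\rho\ne\emptyset$, and the ratio $\sup_{S_\rho}L/\norm L$ has supremum $\rho$ over $L\ne0$. It remains to show that this ratio is constant along every line $L_t=L+tM$ which misses $0$.

The functions $p(t)=\sup_{S_\rho}L_t$ and $n(t)=\norm{L_t}$ are Lipschitz. Fix a point $t$ where both are differentiable and put $a=p(t)/n(t)$. Choose $f_k\in S_\rho$ with $L_t(f_k)\to p(t)$. Applying Lemma~\ref{lem:project}(a) to $L_t/n(t)$ and each $f_k$, with $\varepsilon_k\to0$ small enough to stay in $S_\rho$, we may assume that $\norm{f_k}\to|a|$. Along a subsequence the affine functions $s\mapsto L_s(f_k)$ converge to an affine function $\ell$, and
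\[
\ell\le p,\qquad |\ell|\le|a|\,n,\qquad \ell(t)=p(t)=a\,n(t).
\]
Each of $p-\ell$ and $an-\ell$ vanishes at $t$ and never changes sign. Hence $p'(t)=\ell'(t)=a\,n'(t)$, that is, $(p/n)'(t)=0$. This holds for almost every $t$, so the locally Lipschitz function $p/n$ is constant.
\end{proof}

As $\Omega$ may be discontinuous, we need points of $S$ which lie exactly on a given face. Call two faces of radius $1$ \emph{neighbours} if they are distinct and intersect.

\begin{lemma}\label{lem:hit}
If $F_L$ and $F_M$ are neighbours and $0<r<\norm g$, then $S$ meets $r(F_L\cap F_M)$.
\end{lemma}

\begin{proof}
By symmetry assume $F_L\not\subset F_M$. Let $\pi=(L,M)\colon\B\to\R^2$, and let $C\subset[-1,1]^2$ be the closure of the image of the unit ball. The lowest point $(1,b)$ of $C$ with first coordinate $1$ is an extreme point of $C$, and $b<1$. Choose $\rho\in(r,\norm g)$ with $\rho b<r$.

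By Lemma~\ref{lem:ball} the compact set $\overline{\pi(S_\rho)}$ has the same support function as $\rho C$. Its convex hull is therefore $\rho C$, so it contains the extreme point $(\rho,\rho b)$. Consequently some $f\in S$ has
\[
M(f)<r<L(f).
\]
Choose $t\in(0,1)$ such that $N=tL+(1-t)M$ has $N(f)=r$. Then $\norm N=1$ and $F_N=F_L\cap F_M$, so Lemma~\ref{lem:project}(b) applied to $N$ finishes the proof.
\end{proof}

\subsection{Uniformly non-rotund spaces}
The geometric hypothesis of \cite{S3} is needed only to supply neighbours.

\begin{definition}[Uniformly non-rotund space]
$\B$ is \emph{uniformly non-rotund} if for every two dimensional subspace $X$ and every unit vector $u\in X$ there is a unit vector $v\in X$ with $v\ne u$ and $\norm{u+v}=2$.
\end{definition}

\begin{lemma}\label{lem:neighbour}
Let $\B$ be uniformly non-rotund. A face $F_L$ has a neighbour if $\dim\B\ge3$ or if $F_L$ is a single point.
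\end{lemma}

\begin{proof}
Some two dimensional subspace $X$ meets $F_L$ in exactly one point $u$. This is clear if $F_L$ is a point. If $\dim\B\ge3$, take an affine plane $P\subset\{L=1\}$ meeting $F_L$. The compact convex set $P\cap F_L$ has an exposed point, so some line in $P$ meets it exactly once. Let $X$ be the span of that line.

Take $v\in X$ as in the definition and a unit functional $M$ with $M(u+v)=2$. Then $F_M$ contains both $u\in F_L$ and $v\notin F_L$.
\end{proof}

We can now prove the theorem. Write $\Ob(F)=\min_{f\in F}\Omega(f)$. We say that $\Ob$ is \emph{almost radial} if all these minima exist and there is a nondecreasing $h\colon[0,\infty)\to\R$ with
\begin{equation}\label{eq:radial}
h(r-)\le\Ob(F)\le h(r+)\qquad\text{for every face $F$ of radius $r$,}
\end{equation}
where $h(0-)=h(0)$. This is the condition of \cite[Theorem~2.7]{S3}. It says that $\Ob(F)=h(r)$ except at the at most countably many jumps of $h$, where $\Ob(F)$ lies between the one-sided limits.

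\begin{theorem}\label{thm:main}
Suppose that $\B$ is uniformly non-rotund, or that $\B$ is strictly convex, or that every face of radius $1$ has a neighbour.
\begin{enumerate}
\item[(a)] If $\Omega$ is admissible, then $\Ob$ is almost radial. Moreover, if $h$ is continuous at the radius of a face $F$, then every exposed point in $F$ minimises $\Omega$ over $F$.
\item[(b)] Conversely, if $\Omega$ satisfies \eqref{eq:E} and $\Ob$ is almost radial, then
\[
\Omega_h(f)=\min\{\Omega(f),\,h(\norm f+)\}
\]
is admissible and has the same face minima as $\Omega$. This part holds in every Banach space.
\end{enumerate}
Thus, under \eqref{eq:E}, $\Ob$ is almost radial if and only if it is the face function of an admissible regulariser.
\end{theorem}

\begin{proof}
\textbf{Part 1:} \emph{Necessity.}
The face minima exist by Lemma~\ref{lem:project}(b). We claim that for every face $rF_L$
\begin{equation}\label{eq:key}
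\Ob(rF_L)\le\Omega(g)\qquad\text{whenever }r<\norm g.
\end{equation}
Granting this, put
\[
h(r)=\inf\{\Omega(g):\norm g\ge r\}.
\]
This function is nondecreasing and bounded below by $\Omega(0)$. A face $F$ of radius $r$ has $h(r)\le\Ob(F)\le h(s)$ for all $s>r$, which gives \eqref{eq:radial}. If $h$ is continuous at $r$ and $f\in F$ is exposed, then $\Omega(f)=\Ob(\{f\})=h(r)=\Ob(F)$.

For $r=0$, \eqref{eq:key} holds because $0$ minimises $\Omega$. Let $r>0$, take any $\gamma>\Omega(g)$ and put $S=\{\Omega<\gamma\}$. By Lemma~\ref{lem:project}(b) it suffices to show that $S$ meets $\{L=r\}$.

\textbf{Case 1:} \emph{$F_L$ has a neighbour.} Apply Lemma~\ref{lem:hit}. By Lemma~\ref{lem:neighbour} this covers all uniformly non-rotund spaces of dimension at least $3$.

\textbf{Case 2:} \emph{$\B$ is a uniformly non-rotund plane.} The unit ball is the closed convex hull of its exposed points, so one of them, $u$, has $L(u)>r/\norm g$. Lemmas~\ref{lem:neighbour} and~\ref{lem:hit}, applied to the face $\{u\}$, give $ru/L(u)\in S$.

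\textbf{Case 3:} \emph{$\B$ is strictly convex.} Lemma~\ref{lem:ball} gives $f\in S$ with $L(f)>r$. In a two dimensional subspace containing $f$, rotate a line about $f$, from the line through $0$ to a line supporting the ball of radius $\norm f$. Its point of least norm is unique and hence, by compactness, moves continuously from $0$ to $f$. At some position this point $x$ has $L(x)=r$. Hahn--Banach gives a unit functional $M$ equal to $\norm x$ on that line. Since $\norm xF_M=\{x\}$, Lemma~\ref{lem:project}(b) gives $\Omega(x)\le\Omega(f)$, so $x\in S$.

\medskip\noindent
\textbf{Part 2:} \emph{Sufficiency.}
By \eqref{eq:radial} the truncation changes no face minimum. Since every point lies in a face, $h(\norm f-)\le\Omega_h(f)\le h(\norm f+)$ for all $f$. So $\Omega_h$ is bounded below and
\begin{equation}\label{eq:mono}
\norm f<\norm g\quad\Longrightarrow\quad\Omega_h(f)\le\Omega_h(g).
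\end{equation}
Fix data with $A\neq\emptyset$ and let $q=\frac12\norm\cdot^2$. Recall that $\partial q=J$ and $Z^\perp=\vspan\{L_i\}$.

\textbf{Case 1:} \emph{$Z$ is proximinal.} Both $\Omega$ and $h(\norm\cdot+)$ attain their minima on $A$, hence so does $\Omega_h$. By \eqref{eq:mono} we may take its minimiser $f$ to have least norm in $A$. Then $f$ minimises $q$ on $A$, and the sum rule gives $0\in J(f)+Z^\perp$.

\textbf{Case 2:} \emph{$Z$ is not proximinal.} Take $g\in A$ with $\Omega_h(g)\le\inf_A\Omega_h+\varepsilon$. Ekeland's principle gives $f\in A$ which minimises $q+\frac\varepsilon2\norm{\cdot-f}$ on $A$ and satisfies $q(f)+\frac\varepsilon2\norm{f-g}\le q(g)$. The first property and the sum rule give $\dist(J(f),Z^\perp)\le\varepsilon/2$. The second gives $f=g$ or $\norm f<\norm g$, so $\Omega_h(f)\le\Omega_h(g)$ by \eqref{eq:mono}.
\end{proof}

If $\Omega$ is constant on each face, then $\Omega_h=\Omega$ and the equivalence holds for $\Omega$ itself. This applies to every function of the norm, and to every regulariser on a strictly convex space.

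\section{Conclusions}
Radial symmetry comes from Lemma~\ref{lem:ball}, which makes no demands on the norm. The shape of the ball matters only for landing exactly on a face. Separating these two steps also brings $l^1$, $L^1[0,1]$ and $l^\infty$ within the theorem. They are listed as examples in \cite{S3} but are not uniformly non-rotund. All their faces do have neighbours, as we check in Appendix~\ref{app:spaces}.

\subsection{Optimality}\label{sec:opt}
The truncation in Theorem~\ref{thm:main}(b) cannot be omitted. On $c_0$, or on $l^\infty_3$, consider
\[
\Omega(f)=2\norm f_\infty-|f_1|.
\]
These spaces are uniformly non-rotund, $\Omega$ satisfies \eqref{eq:E}, and every face of radius $r$ contains a point with $|f_1|=r$ (Appendix~\ref{app:spaces}). As $\Omega\ge\norm\cdot_\infty$, we have $\Ob(F)=r$ for every face of radius $r$. Now impose the constraints
\[
3f_2-f_1=6,\qquad 3f_3+f_1=6.
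\]
They involve only three coordinates, so $Z$ is proximinal. The feasible points are those with $(f_1,f_2,f_3)=(3t,2+t,2-t)$ for some $t$. If $f\in A$ and $\hat L\in J(f)\cap Z^\perp$, then $\norm f^2=\hat L(g)\le\norm f\norm g$ for all $g\in A$, so $f$ has least norm in $A$. This forces $\norm f=2$ and $t=0$, hence $\Omega(f)=4$. But the feasible point $(3,3,1,0,\dots)$ has $\Omega=3$. So $\Omega$ is not admissible.

The norm has the same face minima and is admissible. Hence no condition on $\Ob$ alone can characterise the admissibility of $\Omega$ itself. The example also contradicts the sufficiency part of \cite[Lemma~2.3]{S3}. The proof there moves a solution within a face, which preserves one linear combination of the constraints but need not preserve each of them.

\subsection{Future work}
In every Banach space of dimension at least $2$, Lemma~\ref{lem:ball} shows that an admissible $\Omega$ satisfies
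\[
\inf\{\Omega(f):L(f)>r\}=\inf\{\Omega(f):\norm f>r\}\qquad(\norm L=1,\ r\ge0).
\]
So radial symmetry always holds for open half spaces. We have not determined whether it holds for faces with no geometric hypothesis at all, as conjectured in \cite{S3}.

\appendix
\section{Facts from convex analysis}\label{app:tools}
\emph{Ekeland's principle} \cite{Eke,Phe}. Let $q$ be continuous and bounded below on a complete metric space $(A,d)$, and let $g\in A$ and $\eta>0$. Then some $f\in A$ minimises $q+\eta\,d(\cdot,f)$ and satisfies $q(f)+\eta\,d(f,g)\le q(g)$.

\emph{The sum rule} \cite{Phe}. Let $q_1,q_2$ be continuous convex functions on $\B$ and $Z$ a closed subspace. If $f$ minimises $q_1+q_2$ on $f+Z$, then $0\in\partial q_1(f)+\partial q_2(f)+Z^\perp$. We use this with $q_1=\frac12\norm\cdot^2$ and $q_2=\eta\norm{\cdot-f}$, $\eta\ge0$. Here $\partial q_1(f)=J(f)$ and $\partial q_2(f)=\{L:\norm L\le\eta\}$.

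\emph{Straszewicz's theorem} \cite[Section~18]{Roc}. A nonempty compact convex set in finite dimensions is the closed convex hull of its exposed points.

\section{The classical spaces}\label{app:spaces}
This appendix concerns the examples only and is not used in the proof of Theorem~\ref{thm:main}.

\emph{Failure of uniform non-rotundity.} It is well known that $l^1$ contains a strictly convex plane. Indeed, enumerate the rationals as $(q_k)$ and consider the sequences $(2^{-k}(a+bq_k))_k$ with $a,b\in\R$. Two linearly independent ones have strictly opposite signs in some coordinate, so the triangle inequality between them is strict. Both $L^1[0,1]$ and $l^\infty$ contain $l^1$ isometrically. Hence none of the three spaces is uniformly non-rotund.

\emph{Neighbours in $l^1$ and $L^1[0,1]$.} Let $F_L\ne\emptyset$. In $l^1$, the sequence representing $L$ has an entry of modulus $1$. Change any other entry to a different value in $\{-1,1\}$ to obtain $M$. In $L^1[0,1]$, the function representing $L$ has modulus $1$ on a set of positive measure. Reverse its sign on half of that set to obtain $M$. In both cases $F_M$ is a neighbour of $F_L$.

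\emph{Neighbours in $l^\infty$, $c_0$ and $l^\infty_3$.} If $u\in F_L$ and $|u_i|<1$, then $L(e_i)=0$, so we can replace $u_i$ by $1$ without leaving $F_L$. Thus $F_L$ contains a point with $|u_1|=|u_2|=1$. This point lies on two distinct faces exposed by signed coordinate functionals, and at least one of them is a neighbour of $F_L$.

\emph{The hypotheses in Section~\ref{sec:opt}.} On the unit sphere of a two dimensional subspace of $c_0$ the coordinates tend to zero uniformly. That sphere is therefore a polygon, so $c_0$ and its subspace $l^\infty_3$ are uniformly non-rotund.

The regulariser $\Omega(f)=2\norm f_\infty-|f_1|$ is continuous and coercive, which gives \eqref{eq:E} in finite dimensions. In $c_0$, let $Z$ be proximinal. Each $L_i$ attains its norm on the finite dimensional quotient $c_0/Z$, and so by proximinality on $c_0$. Hence all $L_i$ are supported on the first $k$ coordinates, for some $k\ge1$. Setting the remaining coordinates of $f$ to zero preserves the constraints and does not increase $\Omega$. This reduces \eqref{eq:E} to the finite dimensional case.

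\end{document}
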